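# A priori error bounds for the Rayleigh-Ritz method without a small-angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of the best Ritz vector for the simple smallest eigenvalue of a symmetric matrix, using only the spectrum and the angle between the eigenvector and the subspace. Sleijpen, van den Eshof and Smit found the optimal bound when the squared sine of this angle is below the ratio of gap to spread. We extend their theorem to all angles. The new bound is the value of an extremal problem, and it is attained whenever the dimension of the subspace satisfies an explicit spectral condition. We enclose it between two explicit expressions. If the second and third eigenvalues differ from each other and from the largest one, we also determine it through a cubic equation on an interval beyond the known range.

**Key words.** symmetric matrices, Rayleigh-Ritz, Ritz vectors, a priori error bounds, interlacing

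**AMS subject classification.** 65F15, 15A42

## 1 Introduction

Many eigensolvers for large symmetric matrices first build a search subspace and then extract approximate eigenvectors from it with the Rayleigh-Ritz method. An a priori bound for the second stage tells how much of the accuracy present in the subspace survives the extraction. In this paper we derive such bounds without assuming that the subspace is already accurate.

Let $A$ be a real symmetric matrix with orthonormal eigenvectors $x_j$ and eigenvalues
$$\lambda_1<\lambda_2\le\dots\le\lambda_n,\qquad \lambda_2<\lambda_n .$$
For a subspace $\mathcal V$ of dimension $k$, with $2\le k\le n-1$, the method returns Ritz values $\theta_1\le\dots\le\theta_k$ and an orthonormal basis $u_1,\dots,u_k$ of $\mathcal V$ such that $Au_j-\theta_ju_j\perp\mathcal V$. For $0<\epsilon<1$, the worst-case error of the best Ritz vector is
$$\delta_k(\epsilon)\equiv\max\Big\{\min_j\sin^2\angle(u_j,x_1)\ \Big|\ \dim\mathcal V=k,\ \sin^2\angle(\mathcal V,x_1)\le\epsilon\Big\}.$$
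If Ritz values coincide, the maximum also runs over the possible choices of the basis.

Sleijpen, van den Eshof and Smit [10] determined $\delta_k(\epsilon)$ for
$$\epsilon<\epsilon_2\equiv\frac{\lambda_2-\lambda_1}{\lambda_n-\lambda_1}.$$
In that range it does not depend on $k$, and the bound is satisfied by $u_1$. For large matrices, however, $\epsilon_2$ is often tiny. We recall this result in Section 2 and then remove the restriction. Our bounds are stated in terms of
$$\eta_j\equiv\frac{\lambda_j-\lambda_1}{\lambda_n-\lambda_j}\in[0,\infty].$$

In Section 3 we define a number $M(\epsilon)\ge1$, independent of $k$, that measures over how many Ritz vectors the projection of $x_1$ can be spread. With $N=\min(k,M(\epsilon))$, we prove that $\sin^2\angle(\mathcal V,x_1)\le\epsilon$ implies
$$\min_{j\le\lfloor N\rfloor}\sin^2\angle(u_j,x_1)\le1-\frac{1-\epsilon}{N}. \tag{1}$$
This is the best possible bound in terms of $\epsilon$, $\lambda_1,\dots,\lambda_k$ and $\lambda_n$. Its right-hand side equals $\delta_k(\epsilon)$ for the given matrix if $2k\le n$ and $\eta_{n-k+1}\ge2\eta_k$.

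The number $M(\epsilon)$ solves an extremal problem, for which we have no general closed form. In Section 4 we show that, for $\epsilon\ge\epsilon_2$,
$$L\le M(\epsilon)\le L+1+\frac1{4L}. \tag{2}$$
Here $L$ is the largest, possibly fractional, number of leading terms of $\eta_2,\eta_3,\dots$ whose mean is at most $\epsilon/(1-\epsilon)$. This yields explicit two-sided bounds on $\delta_k(\epsilon)$ for all $k\le n-2$, with no further condition on the spectrum.

In Section 5 we assume $\lambda_2<\lambda_3<\lambda_n$ and find $\delta_k(\epsilon)$ exactly, for all $k\ge3$, on an explicit interval $[\epsilon_2,\epsilon_3)$. If also $n\ge5$, we obtain $\delta_3(\epsilon)$ for every $\epsilon$.

## 2 Some known results

The classical a priori estimate is $\sin^2\angle(u_1,x_1)\le\epsilon/\epsilon_2$; see [7, Section 11.9] and [10]. It is void for $\epsilon\ge\epsilon_2$. Smit [11] found the optimal bound for $k=2$ and conjectured the following theorem, which was proved in [10] (under the standing assumption $\lambda_{n-1}<\lambda_n$).

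**Theorem 2.1** ([10, Theorem 3.1]). *If $\epsilon<\epsilon_2$, then $u_1$ is the best Ritz vector and, for $2\le k\le n-1$,*
$$\delta_k(\epsilon)=\tfrac12(1+\epsilon)-\tfrac12\sqrt{(1-\epsilon)^2-\kappa\epsilon},\qquad \kappa\equiv\frac{(\lambda_n-\lambda_2)^2}{(\lambda_n-\lambda_1)(\lambda_2-\lambda_1)}. \tag{3}$$

For $\epsilon\ge\epsilon_2$, only the value $\delta_2(\epsilon)=\frac12(1+\epsilon)$ is given in [10]. For $k>2$ the only earlier bound on $\delta_k(\epsilon)$ that we know in this range is
$$\delta_k(\epsilon)\le1-\frac{1-\epsilon}{k}, \tag{4}$$
which holds for any orthonormal basis of $\mathcal V$.

Other work addresses different questions. The Ritz vector bounds of Saad [8], Knyazev [4], Jia and Stewart [3] and Nakatsukasa [6] use further information, such as residual norms or the separation of Ritz values. The majorization bounds in [5] concern Ritz values, and Shao [9] modifies the extraction by randomization.

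We will use Cauchy's interlacing theorem together with its converse.

**Theorem 2.2** (Fan and Pall [1]). *Let $S$ and $T$ be real symmetric, with eigenvalues $\alpha_1\le\dots\le\alpha_r$ and $\mu_1\le\dots\le\mu_k$, where $k\le r$. There is a real matrix $Q$ with $Q^TQ=I$ and $Q^TSQ=T$ if and only if $\alpha_j\le\mu_j\le\alpha_{r-k+j}$ for $j=1,\dots,k$.*

## 3 Sharp upper bounds for all angles

Shifting $A$ and multiplying it by a positive number changes neither the Ritz vectors nor the $\eta_j$. From now on we therefore take
$$\lambda_1=0,\qquad\lambda_n=1 .$$
Then $\epsilon_2=\lambda_2$ and $\eta_j=f(\lambda_j)$, where $f(t)\equiv t/(1-t)$ is increasing and convex on $[0,1)$.

A *configuration* of length $m$ consists of *nodes* $0\le\theta_1\le\dots\le\theta_m$ and *weights* $w_j\ge0$ whose *defect* $1-\sum w_j$ is positive. A subspace that does not contain $x_1$ gives a configuration, with the Ritz values as nodes and $w_j=\cos^2\angle(u_j,x_1)$. Its defect is $\sin^2\angle(\mathcal V,x_1)$.

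Consider a configuration with defect $\epsilon$. Put $\Theta=\operatorname{diag}(\theta_j)$ and $c=(\sqrt{w_1},\dots,\sqrt{w_m})^T$. We call the eigenvalues $\mu_1\le\dots\le\mu_m$ of the definite pencil $(\Theta,I-cc^T)$ the *roots*. Expanding the determinant gives
$$\epsilon\prod_j(z-\mu_j)=\prod_j(z-\theta_j)\cdot\Big(\epsilon-\sum_j\frac{w_j\theta_j}{z-\theta_j}\Big). \tag{5}$$
This is the secular equation [2] of the rank-one update $\Theta+\epsilon^{-1}\Theta^{1/2}cc^T\Theta^{1/2}$, so
$$\theta_1\le\mu_1\le\theta_2\le\dots\le\theta_m\le\mu_m . \tag{6}$$
A node of weight zero is itself a root and does not affect the other roots. By the minimax principle, $\mu_j$ does not decrease if $\Theta$ is increased in the semidefinite order, or if the pencil is restricted to a subspace of dimension at least $j$.

If all nodes are less than $1$, we write
$$h_j\equiv f(\theta_j),\qquad H\equiv\operatorname{diag}(h_j),\qquad J\equiv\sum_jw_jh_j=c^THc .$$
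Taking $z=1$ in (5) shows that
$$\mu_m\le1\iff J\le\epsilon,\qquad\mu_m=1\iff J=\epsilon. \tag{7}$$

Suppose that, in addition, all nodes and weights are positive. For $0<z<1$ and $\eta=f(z)$, the last factor of (5) equals $\eta(1+\eta)(K(\eta)-G(\eta))$, where
$$G(\eta)\equiv\sum_i\frac{w_i}{\eta-h_i},\qquad K(\eta)\equiv\frac{1+(1-\epsilon)\eta}{\eta(1+\eta)}>0 .$$
That factor increases strictly from $-\infty$ to $\infty$ between consecutive distinct nodes. Hence $\theta_j<\mu_j<\theta_{j+1}$ whenever $\theta_j<\theta_{j+1}$, and for $j<m$,
$$\mu_j\ge z\iff h_j\ge\eta\quad\text{or}\quad\big(h_j<\eta<h_{j+1}\ \text{ and }\ G(\eta)\ge K(\eta)\big). \tag{8}$$
In the second alternative, $\mu_j>z$ if $G(\eta)>K(\eta)$.

The first lemma identifies the configurations that occur.

**Lemma 3.1.** *A configuration of length $k\le n-1$ comes from a $k$-dimensional subspace if and only if*
$$\lambda_{j+1}\le\mu_j\le\lambda_{n-k+j},\qquad j=1,\dots,k. \tag{9}$$

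*Proof.* After a choice of signs, the configuration occurs exactly when there is a matrix $U$ with $U^TU=I$, $U^TAU=\Theta$ and $U^Tx_1=c$. Write $U=x_1c^T+W$ with $W^Tx_1=0$, and put $B=I-cc^T$. The conditions become $W^TW=B$ and $W^TAW=\Theta$. Equivalently, $Q=WB^{-1/2}$ has orthonormal columns in $x_1^\perp$ and $Q^TAQ=B^{-1/2}\Theta B^{-1/2}$. Now apply Theorem 2.2 to the restriction of $A$ to $x_1^\perp$. $\square$

We call a configuration of length $m\le n-1$ *admissible* if its nodes are less than $1$, $J$ does not exceed its defect, and
$$\mu_j\ge\lambda_{j+1},\qquad j=1,\dots,m-1. \tag{10}$$
Fix $\epsilon\in(0,1)$. With a real number $\sigma\ge1$ we associate
$$m=\lceil\sigma\rceil,\qquad\beta=\sigma-m+1\in(0,1],\qquad w=\frac{1-\epsilon}{\sigma},$$
and the weights
$$w_1=\dots=w_{m-1}=w,\qquad w_m=\beta w . \tag{11}$$
We call $\sigma$ *attainable* if some admissible configuration has the weights (11), and we define
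$$M(\epsilon)\equiv\text{the largest attainable }\sigma .$$
This maximum exists. Indeed, $\sigma=1$ is attainable with $\theta_1=0$, and every attainable $\sigma$ is at most $n-1$. Since $h_j\le\epsilon/(\beta w)$, compactness shows that the limit of an increasing sequence of attainable numbers is attainable.

The next lemma is the main step: only the weights (11) need to be considered. Its second step is the merging device that reduces $k$ to $2$ in [10].

**Lemma 3.2.** *Let $\sigma\ge1$, with $m$, $\beta$ and $w$ as above. Suppose an admissible configuration has defect at most $\epsilon$, and its weights of index less than $m$ are at most $w$. Then its length is at least $m$, and $\sigma$ is attainable.*

*Proof.* We modify the configuration in three steps, each of which preserves the hypotheses.

*Step 1: making the defect equal to $\epsilon$.* Let $\ell$ be the length. Deleting the last node restricts the pencil, does not increase $J$ and does not decrease the defect. So it preserves admissibility.

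We can also remove just a part of the last weight. First append a node of weight zero at $\theta_\ell$; by (6), this leaves $\mu_1,\dots,\mu_{\ell-1}$ unchanged. A rotation of the last two coordinates then divides $w_\ell$ between the two equal nodes in any desired way, without changing the roots. Finally delete one of the two. By these operations we remove weight from the end until the total is $1-\epsilon$.

*Step 2: making the length equal to $m$.* Since $1-\epsilon>(m-1)w$, the nodes of index at least $m$ have positive total weight. In particular the length is at least $m$. Replace these nodes by a single node at their weighted mean, carrying their total weight. This restricts the pencil to the span of the coordinate vectors $e_1,\dots,e_{m-1}$ and $\sum_{j\ge m}c_je_j$, so (10) holds. By convexity of $f$, $J$ does not increase.

*Step 3: equalizing the weights.* Suppose $w_i<w$ for some $i<m$. Then
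$$w_i+w_m\ge1-\epsilon-(m-2)w=(1+\beta)w,$$
and so $w_m>0$. In the plane of $e_i$ and $e_m$, let $\hat c$ be the normalized projection of $c$, and let $q$ be a unit vector orthogonal to $\hat c$. For $t\ge0$ put
$$H_t=H+tqq^T,\qquad\Theta_t=I-(I+H_t)^{-1}.$$
Then $c^TH_tc=J$, and $\Theta_t-\Theta$ is positive semidefinite. Diagonalizing $H_t$ within this plane therefore gives an admissible configuration. Only two nodes and their weights have changed, and the larger of these nodes is still the last one.

If $\hat c$ is not an eigenvector of $H$, the two nodes are distinct for every $t$. The weight of the smaller one is continuous in $t$, equals $w_i$ at $t=0$, and tends to $w_i+w_m>w$ as $t\to\infty$. We choose $t$ so that it equals $w$.

If $\hat c$ is an eigenvector of $H$, its eigenvalue is $h_m$, because $w_m>0$. For $t=h_m-h_i$ the matrix $H_t$ is a multiple of the identity on the plane. We can then choose the basis so that the first of the two weights is $w$.

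After at most $m-1$ applications of Step 3, reordering the first $m-1$ nodes when necessary, the weights are (11). $\square$

In particular, every $\sigma\in[1,M(\epsilon)]$ is attainable. For such a $\sigma$, call an admissible configuration with weights (11) *minimal* if it has the least possible $J$. One exists by compactness.

**Lemma 3.3.** *A minimal configuration satisfies $h_m\le2\eta_m$. If $m=3$, it also satisfies $\mu_1=\lambda_2$ and $\mu_2=\lambda_3$.*

*Proof.* For $m=1$ we have $h_1=0$, so let $m\ge2$. The nodes are positive because $\mu_1>0$, and thus (8) applies. At least one inequality in (10) is an equality, since otherwise we could scale all nodes down. By (6) it follows that $h_1\le\eta_m$.

Suppose $h_m>2\eta_m$. Choose $\rho$ with $\eta_m^2/(h_m-\eta_m)^2<\rho<1$, and let $\omega$ be the total weight of the nodes equal to $\theta_m$. For small $t>0$, lower the $h_j$ of all these nodes by $t/\omega$ and raise $h_1$ by $\rho t/w$. After reordering, the weights are still (11), and $J$ has dropped by $(1-\rho)t$.

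We check (10) by means of (8), with $\eta=\eta_{j+1}\le\eta_m$. If $h_j\ge\eta$, this remains true. If $h_j<\eta<h_{j+1}$, this also remains true, and $G(\eta)$ increases, since its derivative at $t=0$ is
$$\frac{\rho}{(\eta-h_1)^2}-\frac1{(h_m-\eta)^2}\ge\frac{\rho}{\eta_m^2}-\frac1{(h_m-\eta_m)^2}>0 .$$
This contradicts minimality and proves the first statement.

Now let $m=3$, and suppose $\mu_1>\lambda_2$. If $h_2\ge\eta_3$, we can lower $h_1$ slightly, which decreases $J$. Otherwise $h_2<\eta_3<h_3$. Replacing $(h_1,h_2)$ by $(h_1-t,h_2+t)$ then preserves $J$ and strictly increases $G(\eta_3)$, by convexity. For small $t>0$ we get a minimal configuration with no equality in (10), which is impossible. Hence $\mu_1=\lambda_2$.

Finally, suppose $\mu_2>\lambda_3$. If $h_1=h_2=\eta_2$, we can lower $h_3$ slightly. Otherwise $h_1<\eta_2<h_2$. Then $G(\eta_2)>0$ forces $\eta_2-h_1<h_2-\eta_2$, so $\sum w_j(h_j-\eta_2)>0$. Multiply all differences $h_j-\eta_2$ by a factor slightly less than $1$. This increases $G(\eta_2)$, keeps $\mu_2>\lambda_3$ and decreases $J$, again a contradiction. $\square$

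We can now extend Theorem 2.1 to all angles.

**Theorem 3.1.** *Let $0<\epsilon<1$, $2\le k\le n-1$ and $N=\min(k,M(\epsilon))$. Every $k$-dimensional subspace with $\sin^2\angle(\mathcal V,x_1)\le\epsilon$ satisfies* (1). *If*
$$2k\le n\quad\text{and}\quad\eta_{n-k+1}\ge2\eta_k, \tag{12}$$
*then*
$$\delta_k(\epsilon)=1-\frac{1-\epsilon}{\min(k,M(\epsilon))}.$$

*Proof.* If $x_1\in\mathcal V$, then $u_1=\pm x_1$ and (1) is clear. Otherwise take the configuration of $\mathcal V$. A node equal to $1$ belongs to an eigenvector for $\lambda_n$ and has weight zero. We delete all such nodes. What remains is admissible, by Lemma 3.1 and (7).

If (1) fails, then $w_j<(1-\epsilon)/N$ for all $j\le\lfloor N\rfloor$. Lemma 3.2 then applies to some $\sigma>N$ with $\lceil\sigma\rceil=\lfloor N\rfloor+1$. It gives $\sigma\le k$ and $\sigma\le M(\epsilon)$, a contradiction.

Now assume (12), and take a minimal configuration for $\sigma=N$. Its length is $m\le k$, and $\theta_m\le\lambda_{n-k+1}$ by Lemma 3.3. If $\mu_m<\lambda_{m+1}$, raise $\theta_m$ until $\mu_m=\lambda_{m+1}$. This preserves (10), and we still have $\theta_m\le\lambda_{m+1}\le\lambda_{n-k+1}$.

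Add the $k-m$ nodes $\lambda_{m+2},\dots,\lambda_{k+1}$ with weight zero. The roots, before ordering, are
$$\mu_1,\dots,\mu_m,\lambda_{m+2},\dots,\lambda_{k+1}.$$
They dominate $\lambda_2,\dots,\lambda_{k+1}$ term by term, and so they also do after ordering. Moreover $\mu_m\le1$, and all other roots are at most $\lambda_{n-k+1}$. Thus (9) holds. Lemma 3.1 supplies a subspace with defect $\epsilon$ whose largest weight is $(1-\epsilon)/N$. $\square$

In terms of the original eigenvalues, (12) holds whenever
$$\lambda_{n-k+1}-\lambda_1\ge2(\lambda_k-\lambda_1).$$
It can also be enforced by adding $k$ copies of $\lambda_n$ to the spectrum. This does not change $N$, which depends only on $\epsilon$, $\lambda_1,\dots,\lambda_k$ and $\lambda_n$. So (1) is always the best bound in terms of these data.

Theorem 3.1 contains the upper bound of Theorem 2.1. For an admissible configuration of length $2$ and defect $\epsilon$, (5) gives
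$$(\epsilon+w_1)\theta_1+(\epsilon+w_2)\theta_2=\epsilon(\mu_1+\mu_2),\qquad\theta_1\theta_2=\epsilon\mu_1\mu_2 .$$
Since $(\epsilon+w_1)(\epsilon+w_2)=\epsilon+w_1w_2$, the arithmetic-geometric mean inequality yields
$$4w_1w_2\le\epsilon\frac{(\mu_2-\mu_1)^2}{\mu_1\mu_2}\le\kappa\epsilon .$$
For $\epsilon<\epsilon_2$ we have $\kappa\epsilon<(1-\epsilon)^2$. Hence $M(\epsilon)<2$, and (1) bounds the error of $u_1$ by the right-hand side of (3).

Smit's identity $\delta_k=\delta_2$ extends as follows, because (12) is inherited by smaller dimensions.

**Corollary 3.1.** *Let $k_0=\max(2,\lceil M(\epsilon)\rceil)$. Then $\delta_k(\epsilon)=\delta_{k_0}(\epsilon)$ for every $k\ge k_0$ that satisfies* (12).

## 4 Explicit bounds

Let $\epsilon_2\le\epsilon<1$. For $\xi\in[1,n-2]$, write $\xi=l+\phi$ with $l$ an integer and $0<\phi\le1$. The mean of the first $\xi$ terms of $\eta_2,\eta_3,\dots$ is
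$$\bar\eta(\xi)\equiv\frac{\eta_2+\dots+\eta_{l+1}+\phi\,\eta_{l+2}}{\xi}.$$
This function is nondecreasing and left continuous, and $\bar\eta(1)=\eta_2\le f(\epsilon)$. We can therefore define
$$L\equiv\max\Big\{\xi\in[1,n-2]\ \Big|\ \bar\eta(\xi)\le\frac{\epsilon}{1-\epsilon}\Big\}.$$
With $\{\xi\}$ the fractional part of $\xi$, we also put
$$\xi^+\equiv\xi+1+\frac{\{\xi\}(1-\{\xi\})}{\xi}.$$
On $[l,l+1]$, for an integer $l\ge1$, this equals $(l+1)(2-l/\xi)$. So $\xi^+$ is continuous and increasing in $\xi$, and $\lfloor\xi^+\rfloor=\lfloor\xi\rfloor+1$.

The following lemma implies (2). Its trace argument is a weighted form of the classical fact that the zeros and the critical points of a polynomial have the same mean.

**Lemma 4.1.** *For $\epsilon_2\le\epsilon<1$ we have $L\le M(\epsilon)\le L^+$.*

*Proof.* For $1\le\sigma\le L$, take the weights (11) and the nodes $\theta_j=\lambda_{j+1}$. Then $J=(1-\epsilon)\bar\eta(\sigma)\le\epsilon$, and (10) follows from (6). This proves the lower bound.

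Since $L^+\ge2$, we may assume for the upper bound that $\sigma=M(\epsilon)>2$. Take an admissible configuration with weights (11), so that $m\ge3$. Let $\nu_1\le\dots\le\nu_{m-1}$ be the eigenvalues of the compression of $H$ to $c^\perp$.

On $c^\perp$, the matrix $I-cc^T$ acts as the identity. By (10) and the minimax principle, every $j$-dimensional subspace of $c^\perp$ contains a unit vector $q$ with $q^T\Theta q\ge\lambda_{j+1}$. Jensen's inequality gives $q^THq\ge\eta_{j+1}$. Hence
$$\nu_j\ge\eta_{j+1},\qquad j=1,\dots,m-1. \tag{13}$$

Put $\bar h=J/(1-\epsilon)\le f(\epsilon)$ and $d_j=h_j-\bar h$. Then $\sum_{j<m}d_j=-\beta d_m$. As $\bar h$ is the Rayleigh quotient of $H$ at $c$, taking traces gives
$$\sum_{j=1}^{m-1}(\nu_j-\bar h)=\sum_{j=1}^md_j=(1-\beta)d_m. \tag{14}$$
The vector $(\sqrt\beta,\dots,\sqrt\beta,-(m-1))^T$ lies in $c^\perp$, and its Rayleigh quotient shows that
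$$\nu_{m-1}-\bar h\ge\frac{(m-1)^2-\beta^2}{(m-1)(m-1+\beta)}\,d_m=\frac{m-1-\beta}{m-1}\,d_m. \tag{15}$$
Define
$$\phi=\frac{\beta(m-2)}{m-1-\beta}\in(0,1],\qquad\text{so that}\qquad1-\phi=\frac{(1-\beta)(m-1)}{m-1-\beta}.$$
Subtracting $1-\phi$ times (15) from (14), we find
$$\sum_{j=1}^{m-2}(\nu_j-\bar h)+\phi(\nu_{m-1}-\bar h)\le0 .$$
By (13), the number $\xi=m-2+\phi$ satisfies $\bar\eta(\xi)\le\bar h\le f(\epsilon)$, and so $\xi\le L$. Finally, $\xi=(m-1)(m-2)/(m-1-\beta)$ gives $\xi^+=m-1+\beta=\sigma$. Therefore $\sigma\le L^+$. $\square$

The resulting bounds on $\delta_k(\epsilon)$ do not need condition (12).

**Theorem 4.1.** *Let $\epsilon_2\le\epsilon<1$ and $2\le k\le n-2$. Then*
$$1-\frac{1-\epsilon}{\min(k,L)}\ \le\ \delta_k(\epsilon)\ \le\ 1-\frac{1-\epsilon}{\min(k,L^+)}. \tag{16}$$
*The upper bound also holds for $k=n-1$. It is always satisfied by one of the first $\min(k,\lfloor L\rfloor+1)$ Ritz vectors.*

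*Proof.* The statements about the upper bound follow from (1) and Lemma 4.1.

For the lower bound put $\sigma=\min(k,L)$. Take the nodes $\theta_j=\lambda_{j+1}$, $j=1,\dots,k$, with the weights (11) followed by zeros. The nodes of positive weight have $J=(1-\epsilon)\bar\eta(\sigma)\le\epsilon$, so all roots are at most $1$ by (7). By (6) we have $\mu_k\ge\lambda_{k+1}$ and
$$\lambda_{j+1}\le\mu_j\le\lambda_{j+2}\le\lambda_{n-k+j},\qquad j<k .$$
Lemma 3.1 supplies the required subspace. $\square$

The function $L\mapsto L^+$ in Lemma 4.1 cannot be replaced by a smaller continuous function. To see this, fix $m\ge3$ and $0<\beta<1$, and put $\sigma=m-1+\beta$. Take the weights (11) with
$$h_1=\dots=h_{m-1}=1,\qquad h_m=1+t,\qquad f(\epsilon)=1+\beta t/\sigma .$$
Then $J=\epsilon$, so $\sigma$ is attainable for the matrix with eigenvalues $0,\mu_1,\dots,\mu_m$. For this matrix $\eta_2=\dots=\eta_{m-1}=1$, and the equation $G=K$ gives $\eta_m=1+(m-1)t/\sigma+o(t)$ as $t\downarrow0$. Consequently $L\to m-2+\beta(m-2)/(m-1-\beta)$, and $L^+\to\sigma$.

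As an illustration, take $A=\operatorname{diag}(1,2,\dots,1001)$ and $\epsilon=0.01$, which is ten times $\epsilon_2$. Then $L\approx18.937$ and $L^+\approx19.940$. For all $20\le k\le999$, (16) gives
$$0.0496<1-\delta_k(0.01)<0.0523 ,$$
and one of the first $19$ Ritz vectors has a squared cosine with $x_1$ above $0.0496$. For $k=500$, the bound (4) guarantees only $0.00198$.

## 5 Exact values beyond the threshold

In this section we assume $\lambda_2<\lambda_3<\lambda_n$. We keep the normalization $\lambda_1=0$, $\lambda_n=1$, and write $a=\lambda_2=\epsilon_2$ and $b=\lambda_3$. Put
$$\psi(\epsilon,r)\equiv(2+\epsilon)b^2-3\epsilon b(a+r)+\epsilon(1+2\epsilon)ar .$$
For $0<\epsilon<1$ this is strictly decreasing in $r$. Furthermore,
$$\psi(a,1)=(b-a)(2b-a+ab-2a^2)>0,\qquad\psi(1,1)=3(b-a)(b-1)<0 .$$
So the quadratic $\psi(\cdot,1)$ has exactly one zero in $(a,1)$, which we call $\epsilon_3$.

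**Lemma 5.1.** *If $\epsilon_2\le\epsilon<\epsilon_3$, then $2\le M(\epsilon)<3$. If $\epsilon_3\le\epsilon<1$ and $n\ge5$, then $\delta_3(\epsilon)=(2+\epsilon)/3$.*

*Proof.* Two nodes at $a$ show that $2$ is attainable for $\epsilon\ge a$.

Consider three nodes with equal weights $w=(1-\epsilon)/3$, and put $\Pi(z)=\prod_j(z-\theta_j)$. The right-hand side of (5) is then $\Pi(z)-wz\Pi'(z)$. If the roots are $a$, $b$ and $r$, comparing coefficients gives
$$\Pi(z)=z^3-\frac{\epsilon(a+b+r)}{1-2w}z^2+\frac{\epsilon(ab+ar+br)}{1-w}z-\epsilon abr,$$
and hence
$$3(1-w)(1-2w)\,\Pi(b)=wb\,\psi(\epsilon,r). \tag{17}$$
If $3$ is attainable, Lemma 3.3 gives such a configuration with $\mu_1=a$, $\mu_2=b$ and $r\le1$. By (6), $\Pi(b)\le0$. Thus $\psi(\epsilon,1)\le\psi(\epsilon,r)\le0$, which excludes $\epsilon_2\le\epsilon<\epsilon_3$.

Now let $\epsilon\ge\epsilon_3$. For $y\ge b$ take $\theta_2=\theta_3=y$, and define $\theta_1\in(0,a)$ by
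$$\frac{\theta_1}{a-\theta_1}=\frac\epsilon w+\frac{2y}{y-a}.$$
By (5) and (6), the roots are $a$, $y$ and some $r(y)\ge y$ that depends continuously on $y$. For $y=b$, (17) gives $\psi(\epsilon,r(b))=0\ge\psi(\epsilon,1)$, so $r(b)\le1$. Since $r(\lambda_4)\ge\lambda_4$, some $y\in[b,\lambda_4]$ has $\lambda_4\le r(y)\le1$. For $n\ge5$ this configuration satisfies (9) with $k=3$, so (4) is attained. $\square$

It remains to treat $\epsilon_2\le\epsilon<\epsilon_3$. Let $E_1=1+a+b$, $E_2=a+b+ab$ and $E_3=ab$, and define the cubic
$$g_w(y)\equiv\epsilon(\epsilon+w)(\epsilon+2w)E_3-\epsilon(\epsilon+w)E_2\,y+\epsilon(1-w)E_1\,y^2-(1-w)(1-2w)\,y^3 .$$

**Theorem 5.1.** *Let $\lambda_2<\lambda_3<\lambda_n$, $\epsilon_2\le\epsilon<\epsilon_3$ and $3\le k\le n-1$. Then*
$$\delta_k(\epsilon)=1-w^*,$$
*where $w^*$ is the smallest $w\in[\frac{1-\epsilon}3,\frac{1-\epsilon}2]$ for which $g_w$ has a zero in $[b,\epsilon b/a]$.*

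*Proof.* For $w=(1-\epsilon)/2$ we have
$$g_w(y)=\tfrac12\epsilon(1+\epsilon)(a-y)(b-y)(1-y), \tag{18}$$
so $w^*$ exists by compactness.

Consider two nodes of weight $w$, the zeros of $\pi(z)=z^2-sz+p$, and a node $y$ of weight $v=1-\epsilon-2w\in[0,w]$. By (5), the roots are $a$, $b$ and $1$ exactly when
$$\epsilon(z-a)(z-b)(z-1)=(z-y)\big[(\epsilon+w)\pi(z)-w(z^2-p)\big]-vy\,\pi(z). \tag{19}$$
In terms of coefficients, this identity reads
$$(\epsilon+w)s+(1-2w)y=\epsilon E_1,\qquad(\epsilon+2w)p+(1-w)sy=\epsilon E_2,\qquad py=\epsilon E_3. \tag{20}$$
For $y>0$, these equations have a real solution $(s,p)$ if and only if $g_w(y)=0$. Taking $z=a$ in (19) gives
$$\big[(\epsilon+w)(y-a)+vy\big]\pi(a)=w(y-a)(a^2-p). \tag{21}$$
For a solution with $y\ge b$ we conclude that
$$\pi(a)\le0\iff p\ge a^2\iff y\le\epsilon b/a. \tag{22}$$

Take $w=w^*$ and a zero $y\in[b,\epsilon b/a]$ of $g_w$. Then $\pi(a)\le0$ and $p>0$, so the zeros of $\pi$ are real and positive. We thus have a configuration with roots $a,b,1$ and largest weight $w^*$. Adding $\lambda_4,\dots,\lambda_k$ as nodes of weight zero makes the roots $\lambda_2,\dots,\lambda_k,1$. These satisfy (9), and so $\delta_k(\epsilon)\ge1-w^*$.

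For the converse, by Theorem 3.1 and Lemma 5.1 it suffices to show that $(1-\epsilon)/M(\epsilon)\ge w^*$. This is clear if $M(\epsilon)=2$. Otherwise $2<M(\epsilon)<3$, and we take a minimal configuration for $\sigma=M(\epsilon)$. Lemma 3.3 gives $\mu_1=a$ and $\mu_2=b$.

If $J<\epsilon$, scaling the nodes up slightly would make all admissibility inequalities strict, and a larger $\sigma$ would be attainable. Hence $J=\epsilon$ and $\mu_3=1$. So $y=\theta_3$ is a zero of $g_w$ for $w=(1-\epsilon)/M(\epsilon)$. By (6) we have $y\ge b$ and $\pi(a)\le0$, and (22) gives $y\le\epsilon b/a$. Therefore $w\ge w^*$. $\square$

Just beyond the threshold the optimal bound is rational. The formula shows that the identity $\delta_k=\delta_2$ of [10] stops exactly at $\epsilon_2$.

**Corollary 5.1.** *Let $\lambda_2<\lambda_3<\lambda_n$ and $3\le k\le n-1$. For all $\epsilon>a$ sufficiently close to $a$,*
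$$\delta_k(\epsilon)=\frac{1+\epsilon}2+\frac{(\epsilon-a)(a-\epsilon b)}{2(\epsilon b-a^2)} .$$

*Proof.* At the endpoint $y=\epsilon b/a$, equations (20) and (21) force $p=a^2$, $s=2a$ and
$$w=w_0\equiv\frac{\epsilon(1-a)(b-a)}{2(\epsilon b-a^2)}=\frac{1-\epsilon}2-\frac{(\epsilon-a)(a-\epsilon b)}{2(\epsilon b-a^2)} .$$
These values do solve (20). So $w^*\le w_0<(1-\epsilon)/2$ for $\epsilon$ slightly above $a$.

As $\epsilon\downarrow a$ we have $L\to1$, and hence $w^*\to(1-a)/2$ by Theorem 4.1. The corresponding zero $y$ tends to $b$, and by (18) it is simple for $\epsilon$ near $a$. It must then be an endpoint of $[b,\epsilon b/a]$, since otherwise the implicit function theorem would allow a smaller $w$.

By (20), $s\to2a$ and $p\to a^2$, so $\pi(b)\ne0$ for $\epsilon$ near $a$. If $y=b$, then (19) at $z=b$ gives $v=0$, which contradicts $w^*<(1-\epsilon)/2$. Hence $y=\epsilon b/a$ and $w^*=w_0$. $\square$

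## 6 Future research: interior eigenvalues

For the smallest eigenvalue two questions remain open. One is an explicit description of $M(\epsilon)$ when it exceeds $3$. The other is the exact value of $\delta_k(\epsilon)$ when (12) fails and Section 5 does not apply; there we have only (16).

For an interior eigenvalue, the counterpart of Lemma 3.1 holds with the same proof. However, the shifted nodes can then have either sign, and both ends of the spectrum impose a constraint of the type (7). We do not know an explicit quantity that plays the role of $L$ in that case.
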